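# A Flow-or-Universality Dichotomy for Multi-period DC Optimal Power Flow with Lossless Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Specialized solvers for multi-period DC optimal power flow (DCOPF) rely on its having more structure than a general linear program. This paper determines when that is true. We classify every connected network with positive reactances under every combination of ramping, lossless storage, upward reserve and downward reserve constraints that couples the periods. In three cases, feasibility is a network flow problem and is decided exactly in almost-linear time. Every other case is universal: each standard-form polytope described by $L$ bits is an affine image of the feasible set of an instance with $O(L)$ units and $O(L)$ periods. The units are time-invariant and depend only on $L$, and the polytope is encoded in the load curve of one bus. One transmission line makes ramping universal, and one loop makes storage universal. For polynomially bounded integer data, feasibility is in RNC in the flow cases and P-complete in the others. Every universal case also contains warm-started instances with $O(\log(1/\epsilon))$ units and periods on which the sGS-HPR algorithm, with any fixed penalty parameter and any restart rule, needs $\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$ iterations.**

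***Index Terms*—DC optimal power flow, ramping, energy storage, network flow, universality, P-completeness, Halpern iteration**

## I. Introduction

### A. Background

Look-ahead dispatch solves a linear program (LP) that is coupled in space by line limits and reserves, and in time by ramping and storage. Wang et al. [1] asked whether this structure can reduce the computational complexity. Their symmetric Gauss–Seidel Halpern Peaceman–Rachford (sGS-HPR) algorithm runs on GPUs and reaches KKT residual $\epsilon$ in $O(N_Ln/\epsilon)$ operations, up to an instance-dependent factor, for $N_L$ lines and $n$ variables.

In that bound, the structure lowers the cost of an iteration. The factor $1/\epsilon$ is the same as for an arbitrary LP. Whether the problem itself is easier than an arbitrary LP is a separate question.

### B. Previous Research

Power flow problems are NP-hard with line switching [2] or the AC equations [3], but these results rely on nonconvexity. In the convex setting, the aggregate flexibility of lossless storage is a generalized polymatroid, and in special cases a permutohedron (see [4] and its references). Minimum-cost flow takes almost-linear time [5], whereas the general LP bound is the matrix multiplication time $n^{\omega+o(1)}$, up to logarithmic factors [6], [7]. Restarted primal-dual methods converge linearly on LPs, at a rate set by a sharpness constant [8].

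Several structured problems are known to express all LPs. Itai [9] proved this for two-commodity flow, and Ding, Kyng and Zhang [10] obtained nearly linear size and polynomial error growth. De Loera and Onn [11] proved it for three-way transportation polytopes. Reconstructing a lattice set from its line sums in three directions is NP-complete [12]. We use the binary expansion argument of [9], [10], the permutohedral view of a fleet in [4], and a continuous analogue of the line-sum problem in [12].

The reductions in [9]–[11] are free to design a graph or an array around the given LP. In the model of [1], the parameters of a unit do not vary with time, and all units at a bus enter the same balance equations. On a fixed network, there is therefore no evident place to put a constraint matrix. This leaves two questions:

i) Which combinations of spatial and temporal constraints make DCOPF as hard as a general LP?

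ii) Can restarts remove the factor $1/\epsilon$ on DCOPF instances?

### C. Contributions

We answer both questions for the model of [1] with lossless storage.

i) **Classification**: Theorem 1 and Table I classify feasibility for every network and every set of constraints that couples the periods. To our knowledge, no such classification was known.

ii) **Universality**: In each hard case, one fixed system with $O(L)$ units and periods represents all standard-form polytopes of $L$ bits through a single load curve. Two buses suffice without storage or reserves. Three buses suffice without ramping or reserves.

iii) **Consequences**: The two sides differ in parallel complexity, unless P ⊆ RNC. They differ unconditionally in the coefficients needed to describe the feasible loads, which are $0,\pm1$ on one side and exponential on the other. On the universal side, restarts improve the worst-case factor $1/\epsilon$ of fixed-penalty sGS-HPR by at most logarithmic factors.

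Section II gives the model, and Section III states the dichotomy. Section IV proves universality, Section V derives the complexity bounds, and Section VI concludes.

*Notation.* There are $N$ units, $N_B$ buses and $T$ periods. For a vector $u$, we write $u(S)=\sum_{t\in S}u_t$. Constants in the hardness results may depend on the network.

## II. Mathematical Model Formulation

### A. Operational Constraints

The network $G$ is a connected simple graph with positive rational reactances and shift factors $SF_{j,k}$. Periods have unit length. Generator $i$ has output $p_i(t)$. Storage unit $i$ has energy $e_i(t)$ and output $e_i(t-1)-e_i(t)$. Let $q_k(t)$ be the total output at bus $k$, and let $D_k(t)$ be the net load, which may have either sign.

Every instance has the constraints

$$\sum_k\big(q_k(t)-D_k(t)\big)=0,\qquad \Big|\sum_k SF_{j,k}\big(q_k(t)-D_k(t)\big)\Big|\le \bar P_{L,j},\qquad \underline P_i\le p_i(t)\le\bar P_i. \tag{1}$$

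Four further families are optional.

*Ramping:*
$$-RD_i\le p_i(t)-p_i(t-1)\le RU_i\quad\text{for consecutive periods}. \tag{2}$$

*Storage,* with $e_i(0)$ given:
$$0\le e_i(t)\le\bar E_i,\qquad -\bar P_i^{\rm dc}\le e_i(t)-e_i(t-1)\le\bar P_i^{\rm ch},\qquad e_i(T)=e_i(0). \tag{3}$$

*Upward reserve:*
$$0\le ru_i(t)\le\min\{RU_i,\ \bar P_i-p_i(t)\},\qquad \sum_i ru_i(t)\ge SRU(t). \tag{4}$$

*Downward reserve:*
$$0\le rd_i(t)\le\min\{RD_i,\ p_i(t)-\underline P_i\},\qquad \sum_i rd_i(t)\ge SRD(t). \tag{5}$$

The reserve requirements are nonnegative. Renewable generators appear only in (1). With all four families present, this is the model of [1] with unit efficiencies. A schedule is *$\epsilon$-feasible* if it violates no constraint by more than $\epsilon$.

### B. The Objective Function and the Problem Classes

The objective is linear in the outputs $p_i(t)$. Our hardness results hold already for the zero objective.

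A *class* consists of all instances with a given network $G$ and a given subset of the families (2)–(5). We assume that this subset contains ramping or storage, since otherwise the periods are independent.

### C. A Normal Form for Linear Programs

A *box system* of size $s$ is a set

$$\mathcal P(B,f)=\{\xi\in[-1,1]^n: B\xi=f\},$$

where $f\in[-1,1]^m$ and $B\in\{0,\pm1\}^{m\times n}$ has $s$ nonzeros and no zero row or column.

Consider also a standard-form polyhedron $\mathcal Z=\{z\ge0:\hat Bz=\hat f\}$ with integer entries of magnitude at most $U$, where $\hat B$ has no zero row or column. Its length is $L=\sum_a\lceil\log_2(1+|a|)\rceil$, summed over all entries. The following standard reduction is proved in ***Appendix A***.

**Proposition 1.** *Given $R\ge1$, one can construct a box system of size $O(L+\log R)$ with integer $f$, and a linear map that sends it into $\mathcal Z$ and covers $\mathcal Z\cap\{\|z\|_\infty\le R\}$. The map increases constraint violations by a factor of at most $(LUR)^{O(1)}$.*

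## III. The Dichotomy

### A. Flow Classes

The *flow classes* are the following:

- **(F1)** ramping alone, on a single bus;
- **(F2)** storage without ramping, with at most one reserve direction, on a tree;
- **(F3)** storage without ramping, with both reserve directions, on at most two buses.

**Proposition 2.** *In a flow class, feasibility reduces in linear time to a feasible flow problem with $O((N+N_B)T)$ arcs, and integer data remain integer. In (F1) and (F2), cost minimization reduces to minimum-cost flow on the same graph.*

The proof is in ***Appendix B***. The time-expanded network for (F2) is standard, and (F1) uses the row differencing of Veinott and Wagner [13].

### B. Universal Classes

**Definition 1.** *A class is universal if there are a bus $O$ and, for each $s$, an instance $\Sigma_s$ with $N\le24s+5$ and $T\le144s$, fully specified except for the load at $O$, with the following property. For every box system of size $s$, there are a load curve $D(B,f)$ at $O$ and an affine map $\Phi$ such that:*

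*(a) $\Phi$ maps the set of feasible schedules onto $\mathcal P(B,f)$. In particular, one set is empty exactly when the other is.*

*(b) $\Phi$ maps every $\epsilon$-feasible schedule to a point that violates the box system by at most $s^{O(1)}\epsilon$.*

*(c) $\Phi$ is independent of $f$, and each of its coordinates involves $O(1)$ outputs with bounded coefficients. Moreover, $\|D(B,f)-D(B,f')\|_\infty=O(\|f-f'\|_1)$.*

*(d) For integer $f$, all data have magnitude $O(s^2)$ and a bounded common denominator. They can be computed in $O(s\log s)$ operations, and also in NC.*

**Theorem 1.** *Every class other than (F1)–(F3) is universal.*

Corollary 2 below shows that no flow class is universal, so the classification is exact.

TABLE I
CLASSIFICATION OF FEASIBILITY WITH LOSSLESS STORAGE

| Constraint families | One bus | Two buses | Larger tree | Network with a cycle |
|---|---|---|---|---|
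| Ramping alone | flow | universal | universal | universal |
| Ramping and any other family | universal | universal | universal | universal |
| Storage, no ramping, at most one reserve | flow | flow | flow | universal |
| Storage, no ramping, both reserves | flow | flow | universal | universal |

## IV. Construction of the Universal Systems

The system $\Sigma_s$ has a large *host* fleet at bus $O$ and an *attachment* of at most five units. We choose a load that can be served only if both parts respond optimally to certain prices. These prices are a proof device and are not part of the instance.

The attachment then has one free variable in each short frame of periods. The host forces a fixed sum over each set of equally priced periods, however far apart they are. Each free variable enters three such sums, which is enough to encode a matrix.

For an $\epsilon$-feasible schedule, we write $a\lesssim b$ if $a\le b+s^{O(1)}\epsilon$, and $a\approx b$ if $a\lesssim b\lesssim a$. For $\epsilon=0$ these relations are exact.

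### A. Encoding a Matrix by Sums in Three Directions

Let $V\subset\mathbb Z^3$ be finite. A *fiber* of direction $i$ is a nonempty set $\ell=\{v\in V:v_i=a_\ell\}$. The next proposition is proved in ***Appendix C***.

**Proposition 3.** *For a box system of size $s$, there are a set $V$ of $4s$ integer points with $v_1+v_2+v_3=0$ and coordinates $O(s^5)$, and marked points $v(1),\dots,v(n)\in V$, all independent of $f$. There are also fiber values $\beta_\ell$, each equal to a fixed signed entry of $f$ in direction 1 and to zero in directions 2 and 3, such that:*

*(i) $\sum_\ell\beta_\ell=\sum_\ell\beta_\ell a_\ell=0$.*

*(ii) For each $\xi\in\mathcal P(B,f)$, there is $\theta\in[-1,1]^V$ with $\theta_{v(j)}=\xi_j$ and $\theta(\ell)=\beta_\ell$ for all fibers.*

*(iii) If $|\theta(\ell)-\beta_\ell|\le\delta$ for all fibers, then $\xi_j=\theta_{v(j)}$ satisfies $\|B\xi-f\|_\infty\le(4s+1)\delta$.*

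The condition $v_1+v_2+v_3=0$ will keep the attachment indifferent to its free variable.

### B. The Host Fleet

Put $J=6|V|=24s$ and $W=3J$. Periods $1,\dots,J$ form the *prefix*, and periods $2J+1,\dots,W$ form the *suffix*. The periods between them are cut into *frames*, one for each $v\in V$. The six periods of a frame are numbered locally $0,\dots,5$. *Step* $t$ is the transition into period $t$.

The host has $J$ units. Unit $j$ has a state in $[0,h_j]$, where $h_j=\varrho(W-2j)$, and this state changes by at most $\varrho$ per step in either direction. The constant $\varrho$ is fixed in Section IV-D. Let $u_t$ be the total increment of the states at step $t$, and let $P_t$ be the total host output. There are two versions.

- *Generator host.* The state is the output. We add one initial period before the prefix, so that $u_t=P_t-P_{t-1}$.
- *Storage host.* The state is the energy, initially zero. We append a *tail* of $W$ periods. Here $u_t=-P_t$.

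Consider positive step prices $\pi_1,\dots,\pi_W$ that have one common value on the prefix and suffix and are smaller in the frames. A *level* is a maximal set of equally priced steps. Rank the steps by increasing price. On a frame level that occupies ranks $a+1,\dots,a+k$, put $\bar u_t=\varrho(2a+k-1-J)$. On the prefix and suffix, put $\bar u_t=\varrho J$. The following is proved in ***Appendix D***.

**Proposition 4.** *(i) In an $\epsilon$-feasible schedule, $u(S)\lesssim\bar u(S)$ for every set $S=\{t:\pi_t\ge\alpha\}$.*

*(ii) Suppose that $z$ is supported on the frames, sums to zero on each level, and satisfies $\|z\|_\infty\le2\varrho/3$. Then the host can realize $u=\bar u+z$ on steps $1,\dots,W$, with unit $j$ moving from $0$ to $h_j$ and staying at most $h_j-\varrho$ during the frames.*

Extend $\pi$ by zero outside $1,\dots,W$, and define power prices

$$\lambda_t=\pi_t-\pi_{t+1}\ \text{ (generator host)},\qquad \lambda_t=5-\pi_t\ \text{ (storage host)}. \tag{6}$$

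Summation by parts in the first case, and the terminal condition in (3) in the second, give

$$\langle\lambda,P\rangle\approx\langle\pi,u\rangle. \tag{7}$$

The *base prices* are 9 on the prefix and suffix. In each frame they are 5, except at the steps listed in Table II. The *active periods* of a frame are $I=\{0,\dots,4\}$ for a generator host and $I=\{1,2,3\}$ for a storage host.

Outside the active periods, $\lambda$ vanishes except on a few *runs*, on each of which it is constant:

- For a generator host, the initial period and period $2J$ are negative runs. Periods $J$ and $W$ are positive runs.
- For a storage host, the prefix and the suffix are negative runs. The tail is a positive run.

### C. The Five Attachments

Let $Q_t$ be the total output of the attachment. Its generators have minimum output zero. Its storage units start empty and have power limits equal to their capacities.

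We first fix its schedule outside local periods $0,\dots,3$. The generators are at capacity on positive runs and at zero otherwise. The storage is full in the prefix and suffix and empty otherwise. This schedule minimizes total output over each negative run and maximizes it over each positive run. Calling its output $Q^0$, we obtain for every $\epsilon$-feasible schedule

$$\sum_{t\in\text{run}}\lambda_t(Q_t-Q_t^0)\lesssim0. \tag{8}$$

Shift factors are taken with $O$ as the reference bus, so the host and the load at $O$ do not appear in the line constraints. A chosen line at $O$ can impose a one-sided bound in local period 2 only. To arrange this, give it a large rating, and in that period place a net load at its far end that moves one limit to the desired value. All other loads away from $O$ are zero, and all other ratings are too large to matter. Reserve requirements are zero unless specified.

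For each attachment we now give a schedule depending on $\theta\in[-1,1]$, and a list of valid inequalities that this schedule makes tight.

*1) Ramping and one line (generator host).* At a neighbor $X$ of $O$, place generator 1 with range $[0,6]$, $RU=6$ and $RD=2$. Also place generator 2 there, with range $[0,2]$ and $RU=RD=2$. Use line $XO$ to impose $Q_2\le4$. In periods $0,\dots,4$, take

$$p_1=(6,\,5+\theta,\,3+\theta,\,1+\theta,\,0),\qquad p_2=(2,\,2,\,1-\theta,\,0,\,0).$$

The inequalities are

$$Q_0\le8,\qquad Q_1-Q_3\le6,\qquad Q_2\le4,\qquad -Q_4\le0. \tag{9}$$

The second follows from $p_1(1)-p_1(3)\le4$ and $p_2(1)-p_2(3)\le2$. Equality in it forces $Q_3=p_1(3)\in[0,2]$.

*2) Ramping and one reserve (generator host).* Place the same two generators at $O$, and set $SRU=\varrho J+4$ in period 2. The host supplies at most $\varrho J$ of reserve and the attachment at most $8-Q_2$, so (9) holds again. The schedule in 1) meets the requirement, because every host unit has headroom $\varrho$ in Proposition 4(ii).

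For downward reserve, reflect the completed instance. Replace every $p_i$ by $\bar P_i-p_i$, exchange $RU_i$ and $RD_i$, and replace the load $D$ by $\sum_i\bar P_i-D$.

*3) Storage and ramping (storage host).* Place generator 1 alone at $O$, with the schedule $p_1$ above. The inequalities are

$$Q_1-Q_2\le2,\qquad Q_2-Q_3\le2. \tag{10}$$

Equality in both forces $Q_3\in[0,2]$.

*4) Storage and one loop (storage host).* Choose a line $XO$ on a cycle, and let $\varphi_k$ be its shift factor at bus $k$. By reciprocity, $\varphi$ is proportional to the angle vector of a unit transfer from $X$ to $O$. Hence $\varphi$ is harmonic outside $\{X,O\}$, with $0=\varphi_O\le\varphi_k\le\varphi_X\le1$ and $\varphi_X>0$.

Some bus $Y$ has $0<\varphi_Y<\varphi_X$. Otherwise, another line of the cycle would join a maximum of $\varphi$ to a minimum. At least one of its ends lies outside $\{X,O\}$, which contradicts harmonicity there.

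Place storage of capacity $2/\varphi_X$ at $X$ and of capacity $2/\varphi_Y$ at $Y$, and let $E$ be their total capacity. Add a generator with range $\{0\}$, which is needed only in Section V-C. Use the line to impose $\varphi_Xq_X(2)+\varphi_Yq_Y(2)\le0$. In periods $0,\dots,3$, take

$$\varphi_Xe_X=(2,\,1+\theta,\,2,\,0),\qquad \varphi_Ye_Y=(2,\,2,\,1+\theta,\,0).$$

The inequalities are

$$Q_1+Q_2+Q_3\le E,\qquad \varphi_XQ_2+(\varphi_X-\varphi_Y)Q_3\le(\varphi_X-\varphi_Y)E. \tag{11}$$

The second is valid because its left side equals

$$[\varphi_Xq_X(2)+\varphi_Yq_Y(2)]+(\varphi_X-\varphi_Y)[e_Y(1)-e_Y(3)+e_X(2)-e_X(3)].$$

Equality in both fixes the six energies that do not involve $\theta$, and gives $\varphi_Xe_X(1)=\varphi_Ye_Y(2)\in[0,2]$.

*5) Storage and both reserves on a tree with at least three buses (storage host).* Choose a path $X$–$O$–$Y$. Place a generator with range $[0,2]$ at each of these buses, with $(RU,RD)$ equal to $(2,2)$ at $O$, $(2,0)$ at $X$ and $(0,2)$ at $Y$. Ramping is absent, so these numbers limit only the reserves. Place storage of capacity 2 at $X$ and at $Y$.

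In period 2, set $SRU=SRD=2$, which amounts to $p_O+p_X\le2\le p_O+p_Y$. Use the two lines to impose $q_X(2)\ge2$ and $q_Y(2)\le0$. In periods $0,\dots,3$, take

$$p_O=(0,2,1-\theta,0),\quad p_X=p_Y=(0,2,1+\theta,0),\quad e_X=(2,1-\theta,0,2),\quad e_Y=(2,0,1+\theta,2).$$

This gives $(Q_1,Q_2,Q_3)=(9+\theta,\,3-\theta,\,\theta-3)$. The inequalities are

$$Q_1+Q_2\le12,\qquad -Q_2-Q_3\le0. \tag{12}$$

They follow term by term from

$$Q_1+Q_2=\textstyle\sum_ip_i(1)+[p_O(2)+p_X(2)]+q_Y(2)+[e_X(0)-e_X(2)]+[e_Y(0)-e_Y(1)],$$

$$Q_2+Q_3=\textstyle\sum_ip_i(3)+[p_O(2)+p_Y(2)]+q_X(2)+[e_X(2)-e_X(3)]+[e_Y(1)-e_Y(3)].$$

Equality in both forces $Q_2=p_O(2)+2\in[2,4]$.

Let $Q^0$ now denote the whole output sequence with $\theta=0$ in every frame. In each case, $\theta$ adds $\theta d$ to the output in periods 1, 2, 3, where $d$ is given in Table II. Set $d_0=d_4=0$.

TABLE II
DIRECTIONS, BASE PRICES AND MULTIPLIERS

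| Attachment | $(d_1,d_2,d_3)$ | Base prices of steps $1,2,\dots$ | Multipliers |
|---|---|---|---|
| 1), 2) | $(1,0,1)$ | $(4,3,1,2)$ | $(1,1,2,3)$ |
| 3) | $(1,1,1)$ | $(4,3,8)$ | $(1,3)$ |
| 4) | $(-\frac1{\varphi_X},\frac1{\varphi_X}-\frac1{\varphi_Y},\frac1{\varphi_Y})$ | $(4,\ 4-\varphi_X,\ 4-\varphi_X+\varphi_Y)$ | $(1,1)$ |
| 5) | $(1,-1,1)$ | $(3,4,6)$ | $(2,1)$ |

**Proposition 5.** *Each attachment has the following properties.*

*(i) The values $\theta_v\in[-1,1]$ can be chosen independently in the frames. The resulting schedule satisfies the unit and line constraints. With a host schedule from Proposition 4(ii), it also satisfies the reserve constraints.*

*(ii) The left sides $F_r$ of its inequalities form a basis of $d^\perp\subset\mathbb R^I$. At the base prices, $\lambda|_I$ is their combination with the multipliers in Table II.*

*(iii) In an $\epsilon$-feasible schedule, $F_r(Q-Q^0)\lesssim0$ in every frame. If all these quantities are $\approx0$ in frame $v$, then $\theta_v:=(Q_1-Q_1^0)/d_1$ satisfies $|\theta_v|\lesssim1$, and $Q-Q^0\approx\theta_vd$ on $I$.*

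*Proof:* Part (i) holds because the displayed schedules enter and leave each frame in states independent of $\theta$, and every attachment generator subject to ramping can rise to capacity in one step. Part (ii) follows by substituting Table II into (6) and (9)–(12).

For (iii), each inequality was obtained by adding $O(s)$ model constraints with fixed positive weights. If the sum is nearly tight, then so is each constraint used. The equality cases above then give $|\theta_v|\lesssim1$, and (ii) gives the direction of $Q-Q^0$. ■

### D. Proof of Theorem 1

A class with ramping, other than (F1), admits attachment 1), 2) or 3). A class without ramping, other than (F2) and (F3), admits 4) or 5). Fix a suitable attachment.

*1) Prices.* For a generator host, put $g_i=d_i-d_{i-1}$ for $i=1,\dots,4$. For a storage host, put $g_i=-d_i$ for $i=1,2,3$. All these numbers are nonzero. At fixed load, adding $\theta d$ to $Q$ changes $u$ by $-\theta g$. Set $\varrho=3\|g\|_\infty$.

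In frame $v$, add $\gamma v_i/g_i$ to the base price of step $i$, for $i=1,2,3$. Here $\gamma=c_0/\max_v\|v\|_\infty$, and $c_0>0$ is a sufficiently small constant. The base prices in each row of Table II are distinct, differ from 5, and lie in $(0,9)$. Hence:

- The levels at step $i\le3$ are exactly the fibers of direction $i$.
- For a generator host, all fourth steps form one level.
- Distinct prices differ by at least $s^{-O(1)}$.

The perturbation changes $\langle\lambda,d\rangle$ in frame $v$ by $\gamma(v_1+v_2+v_3)=0$. Thus $\lambda|_I$ remains in $d^\perp$. By Proposition 5(ii), it remains a combination of the $F_r$ with multipliers at least $1/2$.

*2) Load.* Choose one point $v$ in each fiber $\ell$ of direction 1. Let the vector $o$ equal $g_1\beta_\ell$ at step 1 of that frame, and zero elsewhere. Proposition 3(i) gives

$$\sum_to_t=0,\qquad\langle\pi,o\rangle=0. \tag{13}$$

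Let $\hat P$ be the output sequence that corresponds to the increments $\bar u+o$, starting from state zero. For a storage host, continue it on the tail by emptying each unit from $h_j$ at full rate. In that case $\sum_t\hat P_t=0$, by (13) and $\sum_t\bar u_t=\sum_jh_j$. For both hosts, therefore, $\langle\lambda,\hat P\rangle=\langle\pi,\bar u\rangle$.

Choose the load at $O$ so that the total load is $\hat P+Q^0$. Define $\Phi_j=\theta_{v(j)}$, with $\theta_v$ as in Proposition 5(iii). Only $o$ depends on $f$, and the construction needs only sorting and prefix sums. Properties (c) and (d) follow.

*3) From a point to a schedule.* Given $\xi\in\mathcal P(B,f)$, take $\theta$ from Proposition 3(ii) and operate the attachment accordingly. Balance requires $u=\bar u+z$, where $z=o-\theta_vg$ in frame $v$.

The fiber equations say that $z$ sums to zero on each level at steps 1, 2, 3. Adding the equations of direction 3 gives $\sum_v\theta_v=0$, which handles the fourth steps. On the other levels $z=0$. Finally, $\|z\|_\infty\le2\|g\|_\infty=2\varrho/3$. Propositions 4(ii) and 5(i) now give a feasible schedule with image $\xi$.

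*4) From a schedule to a point.* For an $\epsilon$-feasible schedule, balance and (7) imply

$$\langle\pi,u-\bar u\rangle+\langle\lambda,Q-Q^0\rangle\approx0. \tag{14}$$

The first inner product is a sum of the quantities $(u-\bar u)(S)$ in Proposition 4(i), weighted by the gaps between consecutive prices, starting from zero. The second is a sum of the terms (8) and the quantities $F_r(Q-Q^0)$, weighted by their multipliers.

There are $O(s)$ terms. Each is $\lesssim0$, and the weights lie between $s^{-O(1)}$ and $O(1)$. By (14), every term is therefore $\approx0$.

It follows that $u-\bar u$ has sum $\approx0$ on each level. Proposition 5(iii) and balance give $|\theta_v|\lesssim1$, and $u-\bar u\approx o-\theta_vg$ at steps 1, 2, 3 of frame $v$. Summing over a level and dividing by $g_i$ yields $\theta(\ell)\approx\beta_\ell$ for every fiber. Proposition 3(iii) proves (b). The case $\epsilon=0$, together with step 3), proves (a). ■

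## V. Computational Complexity Analysis

### A. Sequential and Parallel Complexity

**Corollary 1.** *(i) In a flow class with integer data bounded by $U\ge2$, feasibility is decided with high probability in time $((N+N_B)T)^{1+o(1)}\log^2U$. In (F1) and (F2), an optimal schedule is found within the same bound. Feasibility is in RNC when $U$ is polynomially bounded.*

*(ii) In every other class, each standard-form polytope of length $L$ is an affine image of the feasible set of an instance with $N,T=O(L)$. All data except the load at one bus depend only on $L$. Feasibility is P-complete under NC reductions, even for polynomially bounded integer data.*

*(iii) Suppose that, in some universal class, $\epsilon$-feasible schedules for feasible instances with such data can be found in time $(NT)^c\,\mathrm{polylog}(NT/\epsilon)$, where $c\ge1$. Then every standard-form system with polynomially bounded entries and a known polynomial bound on some solution can be solved to violation $\epsilon$ in time $L^{2c}\,\mathrm{polylog}(L/\epsilon)$.*

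*Proof:* Minimum-cost flow on $m$ arcs with integer data bounded by $U$ takes time $m^{1+o(1)}\log^2U$ [5]. Maximum flow with polynomially bounded capacities is in RNC [14]. Together with Proposition 2, these facts prove (i).

By Cramer's rule, every vertex of $\mathcal Z$ has coordinates at most $2^L$. Apply Proposition 1 with $R=2^L$, and pad with new variables fixed to zero so that $s=O(L)$ depends only on $L$. Then apply Theorem 1 and clear the bounded denominator. This represents every polytope and preserves feasibility for every polyhedron. Since LP feasibility is in P and is P-hard [15], (ii) follows.

For (iii), use the given polynomial bound as $R$, and combine the error bounds in Proposition 1 and Definition 1(b). ■

Thus, extending the almost-linear bound to any one universal class would solve such sparse LPs in time $L^{2+o(1)}$. The general bound of [7] gives this only if $\omega=2$.

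### B. The Set of Feasible Loads

**Corollary 2.** *Fix integer values for all data except the load at one bus, and consider the set of feasible load curves at that bus. In a flow class, it has a linear description with coefficients $0,\pm1$ and integer right-hand sides. Every universal class contains systems, with $T$ arbitrarily large and $N=O(T)$, for which each description with integer coefficients and right-hand sides has a coefficient of magnitude $2^{\Omega(T)}$.*

*Proof:* By Hoffman's theorem [16], a flow problem with consistent arc bounds is feasible exactly when no node set has more supply than its cut can carry. In the networks of Appendix B, the supply of a node set has coefficients $0,\pm1$ in the loads.

For a universal class, use the chain

$$\xi_{r-1}-\xi_r-\xi_r'=0,\qquad\xi_r-\xi_r'=0\qquad(r=1,\dots,j), \tag{15}$$

together with $\xi_0=1$ and $\xi_j=\tau$. It is feasible exactly when $\tau=2^{-j}$, and $T=\Theta(j)$. After scaling by a constant, $\tau=0$ gives an infeasible integer load within $\ell_\infty$-distance $O(2^{-j})$ of a feasible load. Some inequality is violated there by at least one, so its coefficient vector has $\ell_1$-norm $\Omega(2^j)$. ■

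### C. A Lower Bound for the sGS-HPR Algorithm

Write an instance in the compact form of [1],

$$\min\{\langle c,x\rangle: A_1x=b_1,\ A_2x\ge b_2,\ x\in C\},$$

where $A_1$ holds the balance and terminal-energy equations and $C$ is a box. We use $O$ as the reference bus and do not rescale rows or columns. The sGS-HPR iteration is recalled in ***Appendix E***, where the next theorem is proved. A *restart* replaces the current point and the Halpern anchor by any convex combination of points already generated.

**Theorem 2.** *In every universal class and for every sufficiently small $\epsilon>0$, there are two feasible instances with zero objective and $N,T=O(\log(1/\epsilon))$ that differ only in one load curve, by at most $\epsilon\,\mathrm{polylog}(1/\epsilon)$, and have the following property. Start sGS-HPR on the second instance from any exact solution of the first, with zero multipliers. For every fixed penalty $\sigma>0$ and every restart rule, it needs at least $\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$ iterations to reach KKT residual $\epsilon$.*

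**Remark 1.** *These are worst-case results. Our loads lie on the boundary of what the fleet can serve, and the horizon grows with the encoded LP. The results are consistent with the good performance at moderate accuracy reported in [1].*

## VI. Conclusion

With lossless storage, multi-period DCOPF feasibility is a network flow problem in the three cases (F1)–(F3). In every other case that couples the periods, a fixed fleet represents arbitrary linear programs through one load curve, with linearly many units and periods. A worst-case guarantee at high accuracy for the full model must therefore either restrict the data or carry over to general linear programming.

We have not classified the model with efficiencies required to be below one, nor cost minimization in (F3). Theorem 2 does not cover adaptive penalty parameters.

## APPENDIX

### Appendix A: Proof of Proposition 1

Let $k=\lceil\log_2(UR)\rceil$. Introduce variables that represent $2^{r-k}z_j$ for $0\le r\le\log_2\max_i|\hat B_{ij}|$. Also introduce variables that represent the constants $2^{-r}$ for $0\le r\le k$, the first of which is fixed to 1. Write each doubling relation as in (15).

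To impose $z_j\ge0$, add the equation $2^{-k}z_j-\zeta_j=1$ with a new variable $\zeta_j\in[-1,1]$. Divide each row of $\hat Bz=\hat f$ by $2^k$ and expand its entries in binary. The row becomes a homogeneous equation with coefficients $0,\pm1$.

The resulting system has $O(L+k)=O(L+\log R)$ nonzeros. If $0\le z_j\le R$ for all $j$, every variable lies in $[-1,1]$. A violation $\delta$ grows to at most $O(2^k\delta)$ along a chain, and so to at most $O(L4^k\delta)$ in the original system. ■

### Appendix B: Proof of Proposition 2

*(F1)* Treat renewables as generators whose ramp limits never bind. Set the outputs and the load to zero at times $0$ and $T+1$. For $t=1,\dots,T+1$, create a hub with supply $D(t)-D(t-1)$, and a node $(i,t)$ for each generator.

The arc $(i,t)\to(i,t+1)$ carries $p_i(t)$, with its bounds and cost. The arc from hub $t$ to $(i,t)$ carries $p_i(t)-p_i(t-1)$, and has the bounds (2) when $2\le t\le T$. Conservation at the hubs is equivalent to power balance.

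*(F2)* Here and in (F3), treat renewables as generators with $RU=RD=0$. Take one copy of the tree for each period, with the loads as demands and the ratings as arc bounds. On a tree, conservation determines the DC flows. Each storage unit is a path through time carrying $e_i(t)$. It is joined to its bus in each period, and has supply and demand $e_i(0)$ at its two ends. A root node balances the total supply.

For upward reserve, give generator $i$ a node with supply $\bar P_i$ in each period. This node sends $p_i(t)$ to its bus, $ru_i(t)$ to a reserve node, and a nonnegative remainder to the root. The reserve node sends at least $SRU(t)$ to the root.

For downward reserve, the generator node has supply $\underline P_i$. It receives $rd_i(t)$ from the reserve node and a nonnegative amount from the root, and sends $p_i(t)$ to its bus. The reserve node receives at least $SRD(t)$ from the root.

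*(F3)* Fix a period. For a generator with range length $w$, put $a=\min\{RU,w\}$ and $b=\min\{RD,w\}$. Its possible reserve pairs form the polymatroid

$$0\le ru\le a,\qquad 0\le rd\le b,\qquad ru+rd\le c:=\min\{w,a+b\}.$$

Given such a pair, its output above the minimum may be any number in $[rd,\,w-ru]$.

Let $w_k,a_k,b_k,c_k$ be the sums of these parameters at bus $k$. Rank functions add under Minkowski sums of polymatroids [16]. Hence, at total output $x_k\in[0,w_k]$ above the minimum, bus $k$ offers the polymatroid with ranks

$$a_k'=\min\{a_k,w_k-x_k\},\qquad b_k'=\min\{b_k,x_k\},\qquad \min\{c_k,a_k'+b_k'\}.$$

The requirements can be met exactly when

$$\sum_ka_k'\ge SRU,\qquad\sum_kb_k'\ge SRD,\qquad\sum_k\min\{c_k,a_k'+b_k'\}\ge SRU+SRD.$$

Expand the minima into linear inequalities. With two buses, the first two conditions give only constant conditions and bounds on $x_1$, $x_2$ and $x_1+x_2$. In the third condition, choosing $a_k'+b_k'$ at both buses gives a consequence of the first two. Every other choice involves at most one $x_k$, with coefficient $0$ or $\pm1$.

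All these bounds are realized by one arc from the root to a new node and two arcs from that node to the buses. The line and the storage are treated as in (F2). A single bus is the special case in which the second bus is empty. ■

### Appendix C: Proof of Proposition 3

Give row $i$ the length $l_i=m^2+i$. Let column $j$ have nonzeros in rows $i_1<\dots<i_k$, and put $S_r=l_{i_1}+\dots+l_{i_r}$. Associate with the column the closed walk

$$0,\ S_1,\ \dots,\ S_k,\ S_k-S_1,\ \dots,\ S_k-S_{k-1},\ 0.$$

Its $2k$ vertices are distinct. Indeed, suppose that $S_r+S_{r'}=S_k$ with $0<r,r'<k$. Comparing multiples of $m^2$ gives $r+r'=k$. The first $r'$ row indices would then have the same sum as the last $r'$, which is impossible.

Each nonzero $B_{ij}$ gives two arcs of length $l_i$ in the walk, one with direction $\rho=+1$ and one with $\rho=-1$. For such an arc, let $a$ be its lower end and put $\nu=\rho B_{ij}$. With $K=4m^3$, create one point for the lower end ($\kappa=0$) and one for the upper end ($\kappa=1$):

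$$v_1=K(4i+\nu)-\kappa l_i,\qquad v_2=K(4m+2)j+a+\kappa l_i,\qquad v_3=-v_1-v_2.$$

This gives $4s$ points. All walk vertices lie in $[0,K)$, so the fibers are as follows:

- A fiber of direction 3 consists of the two ends of one arc.
- A fiber of direction 2 consists of the two arc ends that meet at one vertex of one walk.
- A fiber of direction 1 is indexed by $(i,\nu,\kappa)$, and has one point for each nonzero of row $i$.

Mark the starting end of one arc in each walk. Zero sums in directions 2 and 3 say exactly that $\theta=\xi_j$ at all starting ends of walk $j$, and $\theta=-\xi_j$ at all finishing ends. Equivalently,

$$\theta_v=\rho(-1)^\kappa\xi_j=\nu(-1)^\kappa B_{ij}\xi_j.$$

The sum over fiber $(i,\nu,\kappa)$ is then $\nu(-1)^\kappa(B\xi)_i$. Define $\beta_{(i,\nu,\kappa)}=\nu(-1)^\kappa f_i$. This proves (ii).

Summing over $\kappa$ gives $\sum\beta_\ell=0$ and $\sum\beta_\ell a_\ell=\sum_{i,\nu}\nu f_il_i=0$, which is (i). For (iii), the error accumulated around a walk with $2k$ arcs is at most $4k\delta$. Adding these errors over the columns of a row, and including the error of its fiber, gives at most $(4s+1)\delta$. ■

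### Appendix D: Proof of Proposition 4

Define increments for unit $j$ as follows. On the prefix and suffix, let $\bar u_t^j=\varrho$. On a frame level with ranks $a+1,\dots,a+k$, let

$$\bar u_t^j=\varrho\Big(1-2\,\Pi_{[0,1]}\Big(\frac{j-a}{k}\Big)\Big).$$

The projected terms sum to $j$ over all frame steps, so $\sum_t\bar u_t^j=h_j$. Summing over $j$ gives $\sum_j\bar u_t^j=\bar u_t$.

(i) Let $S$ be nonempty and omit the $a$ cheapest steps, where $0\le a\le J$. The rate limit gives $u^j(S)\lesssim\varrho(W-a)$. The capacity, together with the rate limit on the omitted steps, gives $u^j(S)\lesssim h_j+\varrho a$. The smaller of these bounds is

$$\varrho\big(W-a-2\max\{j-a,0\}\big)=\bar u^j(S).$$

Summing over $j$ proves (i).

(ii) On a level of size one, $z=0$. On a frame level of size $k\ge2$, unit $j=a+\lfloor k/2\rfloor$ has $|\bar u_t^j|\le\varrho/3$. Add all of $z$ on that level to this unit. The rate limits still hold, and each unit still has total increment $h_j$.

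Start every unit at zero. Unit $j$ rises to $\varrho J\le h_j$ during the prefix, and rises from $h_j-\varrho J$ to $h_j$ during the suffix. After $r\in\{1,\dots,J\}$ frame steps, its state is at least $\varrho(J-r)\ge0$. Counting backward from the suffix, it is at most $h_j-\varrho J+\varrho(J-r)\le h_j-\varrho$. ■

### Appendix E: Proof of Theorem 2

*The iteration.* We use the notation of [1]. Let $A=[A_1;A_2]$, and let $\mathcal D=\{(y_1,y_2):y_2\ge0\}$. Each of our systems contains a generator, so $A_1$ has full row rank. Let $\Gamma$ be the orthogonal projector onto the range of $A_1^*$. The sGS proximal operator is

$$\mathcal T_1=\mathrm{diag}(0,\ A_2\Gamma A_2^*+\mathcal S_2),\qquad\mathcal S_2\succeq0,\qquad\mathcal K:=AA^*+\mathcal T_1\succ0.$$

For $c=0$, one step maps $w=(y,z,x)$ to $\bar w=(\bar y,\bar z,\bar x)$, where

$$\bar x=\Pi_C(x+\sigma A^*y),\qquad \bar z=(\bar x-x)/\sigma-A^*y,$$

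$$\bar y=\arg\min_{y'\in\mathcal D}\Big\{\langle A\bar x-b,y'\rangle+\frac\sigma2\|A^*y'+\bar z\|^2+\frac\sigma2\|y'-y\|^2_{\mathcal T_1}\Big\}.$$

The algorithm reports $\bar w$, and continues from a convex combination of the anchor and $2\bar w-w$. By [1, Propositions 2 and 3] and [17], the maps $w\mapsto\bar w$ and $w\mapsto2\bar w-w$ fix every KKT point and are nonexpansive in the seminorm

$$\|w\|_{\mathcal M}^2=\sigma\|y\|^2_{\mathcal T_1}+\sigma^{-1}\|\sigma A^*y+x\|^2.$$

*The instances.* Apply Theorem 1 to the chain (15) with $\xi_j=-2^{-j}$, and then with $\xi_j=2^{-j}$. Here $s=5j+1$. Both instances are feasible, and their load difference $\Delta$ satisfies $\|\Delta\|=O(\sqrt j\,2^{-j})$.

Let $x^\circ$ solve the first instance. Then $\Phi_0(x^\circ)=-1$, and $w^\circ=(0,0,x^\circ)$ is a KKT point of that instance.

KKT residual $\epsilon$ for the second instance implies that $\bar x$ is $\epsilon$-feasible. By Definition 1(b) and (15), this gives $\Phi_0(\bar x)\ge1-2^jj^{C_1}\epsilon$ for a constant $C_1$. Choose the largest $j$ with $2^jj^{C_1}\epsilon\le1$. By Definition 1(c), reaching that residual requires $\|\bar x-x^\circ\|=\Omega(1)$.

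*The speed of the iterates.* The two right-hand sides differ by $(A_1\eta,0)$, where $\eta$ adds $\Delta$ to the output variables of one host unit. For a storage host we use the discharge variables, and the terminal-energy equation is unchanged because $\sum_t\Delta_t=0$ by (13). For every $y$,

$$\|A_1^*y_1\|=\|\Gamma A^*y-\Gamma A_2^*y_2\|\le\sqrt2\,\|y\|_{\mathcal K}.$$

Take one step from the same point $w$ in both instances. The results differ only in $\bar y$, say by $\delta y$. Strong convexity gives

$$\sigma\|\delta y\|_{\mathcal K}^2\le|\langle\eta,A_1^*\delta y_1\rangle|\le\sqrt2\,\|\Delta\|\,\|\delta y\|_{\mathcal K}.$$

The two results are therefore at $\mathcal M$-distance at most $\sqrt{2/\sigma}\,\|\Delta\|$.

For the first instance, neither map increases the distance from $w^\circ$. Convex combinations do not increase the largest such distance either. Hence, after $k$ steps on the second instance, every generated point satisfies $\|w-w^\circ\|_{\mathcal M}\le2k\sqrt{2/\sigma}\,\|\Delta\|$, whatever restarts were made. Since $x^\circ\in C$, the next reported point satisfies

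$$\|\bar x-x^\circ\|\le\|x-x^\circ+\sigma A^*y\|\le\sqrt\sigma\,\|w-w^\circ\|_{\mathcal M}\le2\sqrt2\,k\|\Delta\|.$$

Reaching residual $\epsilon$ thus takes $\Omega(2^j/\sqrt j)\ge\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$ steps. ■
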